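# The Critical Period for Perfect Target Defense against Periodically Arriving Intruders with Short-Range Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** One defender guards a circular target against slower intruders that appear every $T$ time units at random bearings, approach radially, and evade once they sense the defender. We ask how small $T$ can be if no intruder is to be lost, and how losses begin below that value. Let $\nu<1$ be the speed ratio. We assume that the intruders' sensing radius is at most $\min\{\nu,1-\nu\}$ times the target radius, that the target's sensing annulus meets minimum-width conditions, and that either this annulus is narrow or $\nu\ge1/2$. Then perfect defense is possible if and only if $T$ is at least the diameter of the *capture circle*. If $T$ falls short by $\varepsilon$, the optimal loss fraction is $\exp(-\Theta(\ln^2(1/\varepsilon)))$ as $\varepsilon\downarrow0$. For a narrow annulus we find the constant in the exponent in closed form, both for intruders that flee to the farthest point of their Apollonius circle and for worst-case noncommunicating intruders. The impossibility results cover all causal defender strategies.

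**Keywords:** Target defense, pursuit-evasion, limited sensing, critical period, rare events.

## I. Introduction

This paper concerns the largest rate of periodic attacks that one defender can withstand without loss. Target guarding goes back to Isaacs [3], and its multi-agent versions are surveyed in [4].

Our starting point is the game of Pourghorban and Maity [1], which extends the sequential game of [2] to periodic arrivals. They propose three strategies and bound the capture fraction of one of them from below. Their simulations show the capture fraction saturating at one for long periods. They do not determine where saturation occurs, or whether another strategy could reach it sooner. Later work treats sequential arrivals in conical environments [5] and with Dubins dynamics [6].

Limits valid for all strategies are known when intruders do not evade. Bajaj and Bopardikar [7] bound the capture fraction for Poisson arrivals, and [8], [9] give conditions for stopping every attack in one-dimensional environments. In contrast, an intruder with a sensor chooses where it is caught, and the defender influences that choice through the time and direction of its approach.

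Under the assumptions of Section II-B, the contributions are as follows.

1. The critical period equals the diameter of the capture circle. At and above it, an explicit strategy captures every intruder, for all bearings and all evasive maneuvers.
2. Just below it, the optimal loss fraction is positive but smaller than every power of the deficit $\varepsilon$. Its logarithm has order $-\ln^2(1/\varepsilon)$, with an exact constant when the sensing region is narrow.
3. For narrow sensing regions, we identify parameters for which the *engagement surface* of [1], [2] is suboptimal for the defender, and parameters for which the farthest-point evasion is suboptimal for the intruders.

Squared-logarithm laws are familiar for geometrically weighted sums [12] and for random contractions with bounded noise [11]; see also [10] on slow escape near bifurcations. Our final probability estimate uses that known mechanism. The work here is to show that the optimally controlled game behaves like such a contraction, and to find its rate.

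Section II sets up the game, and Section III analyzes one engagement. Section IV gives the defender's strategy, and Section V proves the main theorems. Section VI evaluates them at the parameters of [1], and Section VII concludes.

*Notation:* Vectors are bold, and $\hat{\mathbf u}(\theta)=[\cos\theta,\sin\theta]^\top$. Angle differences lie in $[-\pi,\pi]$. The constant $C$ may change between lines, but never depends on $\varepsilon$ or on the defender's strategy.

## II. Preliminaries

### A. Problem Formulation

The target is the disk of radius $r_T$ about the origin. It is surrounded by the *Target Sensing Region* (TSR), an annulus of width $\rho_T$. The defender has speed at most $1$, and the intruders have speed at most $\nu\in(0,1)$. Their sensing radius is $\rho>0$, called $\rho_A$ in [1].

Put $b=\rho_T/\nu-r_T$. We set the clock so that the defender starts at the origin at time $-b$. Intruder $n\ge0$ appears on the outer boundary at time $nT-b$ with bearing $\theta_n$. The bearings are independent and uniform. Until the defender first comes within distance $\rho$, intruder $n$ moves radially and has radius

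$$a_n(t)=(1+\nu)r_T+\nu(nT-t). \tag{1}$$

Capture means coincidence of positions. An intruder is *lost* if it enters the interior of the target or passes beyond the outer boundary.

The defender may use any causal strategy based on the positions and velocities of the intruders in the TSR. It may engage anywhere, in any order, and may abandon a chase and return to it. Its payoff is $\mathbb E[\liminf_{t\to\infty}TN(t)/t]$, where $N(t)$ counts captures.

After detecting the defender, an intruder may use any maneuver based on its own history and the defender's past motion. As in [1], the intruders do not communicate. We consider strategies that generate well-defined trajectories, and condition on any private randomization.

### B. Parametric Assumption

Let $\alpha=(1-\nu^2)^{-1}$, $\gamma=\nu\alpha$ and $\beta=\nu\gamma$. The capture circle of [1], [2] has radius

$$R=r_T+2\gamma\rho .$$

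Call the TSR *narrow* if $\rho_T\le2\nu R$, that is, if an undisturbed intruder crosses it within time $2R$. Throughout, we assume:

- **(A1)** $(1+2\gamma)\rho\le\rho_T$ and $\nu r_T<\rho_T$.
- **(A2)** $\rho\le\min\{\nu,1-\nu\}\,r_T$.
- **(A3)** The TSR is narrow, or $\nu\ge1/2$.

Condition (A1) is the assumption of [1] with its second inequality made strict, so $b>0$. The examples simulated in [1] and [2] satisfy all three conditions and have narrow TSRs.

Write

$$\varepsilon=2R-T,\qquad L=\frac{\rho}{1-\nu},\qquad d=R-L=r_T-\frac{\rho}{1+\nu},\qquad \bar b=\min\{b,R\},$$

$$c_0=r_T+\gamma\rho,\qquad \omega=\frac{\beta\rho}{c_0},\qquad \kappa=\frac{1-\nu}{1+\nu}.$$

Since (A2) gives $r_T\ge L$ and $\nu r_T\ge\rho$, we have

$$d\ge2\gamma\rho=\frac{2\nu L}{1+\nu},\qquad \nu d\ge\frac{\rho}{1+\nu}>\frac\rho2,\qquad R>2\nu^2L. \tag{2}$$

### C. Apollonius Circle

Suppose an intruder at $\mathbf x_A$ detects the defender at $\mathbf x_e$. Its Apollonius disk is

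$$\mathcal A=\{\mathbf y:\|\mathbf y-\mathbf x_A\|\le\nu\|\mathbf y-\mathbf x_e\|\}.$$

When $\|\mathbf x_A-\mathbf x_e\|=\rho$, this disk has center $\mathbf x_C=\alpha\mathbf x_A-\beta\mathbf x_e$ and radius $\gamma\rho$. We use the following property of classical parallel pursuit [13].

**Lemma 1.** From separation $\rho$, the defender can keep the intruder in $\mathcal A$ and capture it after a time $\tau\le L$ at a point $\mathbf z$ with

$$\tau+\|\mathbf z\|\le\max_{\mathbf y\in\mathcal A}\big(\|\mathbf y-\mathbf x_e\|+\|\mathbf y\|\big). \tag{3}$$

An intruder running straight at full speed to $\mathbf y\in\partial\mathcal A$ is then captured at $\mathbf y$, and no strategy captures it earlier. △

*Proof.* Let $\mathbf v=(\mathbf x_A-\mathbf x_e)/\rho$. Against the intruder velocity $\mathbf w$, use the velocity $\mathbf w+g\mathbf v$, where $g=g(\mathbf w)\ge1-\nu$ makes this a unit vector. The separation decreases at rate $g$, so $\tau\le L$.

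A constant $\mathbf w$ leads to capture at $\mathbf y(\mathbf w)=\mathbf x_A+\rho\mathbf w/g\in\mathcal A$ after time $\rho/g=\|\mathbf y(\mathbf w)-\mathbf x_e\|$. In general, $(\tau,\mathbf z)$ is the mean of these outcomes under the probability measure $g\,dt/\rho$ on $[0,\tau]$. Intermediate intruder positions are convex combinations of $\mathbf x_A$ and the points $\mathbf y(\mathbf w)$. Convexity gives the first statement. For the second, the intruder reaches every interior point of $\mathcal A$ before the defender can. ∎

Our impossibility results use two specific evasion rules. Under both, the intruder decides at its first detection. If $\mathcal A$ meets the interior of the target or extends beyond the outer boundary, it runs there and is lost. Otherwise it runs at full speed to a *flight point*, and if not caught there, it retreats radially outward at full speed.

- Under **rule $p$**, the flight point $\mathbf z_p$ is the point of $\mathcal A$ farthest from the origin.
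- Under **rule $w$**, the flight point $\mathbf z_w\in\partial\mathcal A$ attains the maximum in (3).

The point $\mathbf z_p$ is the evasion point of [1], [2]. In [1], an intruder that is not being chased resumes its approach. Rule $p$ stays committed instead, because our defender is free to feint.

Let $J_p(T)$ be the supremum of the defender's payoff against rule $p$. Let $J_w(T)$ be the supremum of the payoffs it can guarantee against *all* admissible maneuvers. Thus $J_w\le J_p$.

## III. Game Phases

### A. Partial Information Phase

Measure angles from the ray of intruder $n$, and let $\mathbf e=\hat{\mathbf u}(0)$. At the engagement, that is, at the first detection, write

$$\mathbf x_A=(d+\rho+\xi)\mathbf e,\qquad \mathbf x_e=\mathbf x_A-\rho\hat{\mathbf u}(\varphi),\qquad \mathbf x_C=\mathbf x_A+\beta\rho\hat{\mathbf u}(\varphi)=c\,\hat{\mathbf u}(\psi),$$

where $c=c_0+h$. The disk $\mathcal A$ lies in the TSR exactly when $(h,\varphi)$ belongs to

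$$Q=[0,\rho_T-2\gamma\rho]\times[-\pi,\pi].$$

The engagement surface of [1], [2] is the set $h=0$.

Under either rule, almost surely every captured intruder has an engagement in $Q$. Indeed, an intruder that detects the defender on arrival escapes unless the two coincide, which has probability zero.

On $Q$ we have $\cos\psi>0$ and

$$c\sin\psi=\beta\rho\sin\varphi,\qquad d+\rho+\xi=c\cos\psi-\beta\rho\cos\varphi. \tag{4}$$

Since $\big|\|\mathbf x_A\|-c\big|\le\beta\rho$, and by (1), the offset $\xi$ and the engagement time $t_e$ satisfy

$$h\le\xi\le\rho_T-\frac{2\nu\rho}{1+\nu},\qquad t_e=nT+d-\frac\xi\nu. \tag{5}$$

A defender at radius $r$ at time $t$ has *slack* $s=nT-t-r$ for intruder $n$. Slack cannot increase along a path of speed at most one. A defender at $-r\mathbf e$ can reach $\mathbf x_e$ by time $t_e$ exactly when $s$ is at least

$$F_r=\|r\mathbf e+\mathbf x_e\|-r-d+\xi/\nu .$$

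This *cost* is nonincreasing in $r$, with limit

$$F_\infty=\langle\mathbf x_e,\mathbf e\rangle-d+\xi/\nu=(1+1/\nu)\xi+\rho(1-\cos\varphi). \tag{6}$$

### B. Full Information Phase

For $i\in\{p,w\}$, capture at $\mathbf z_i$ leaves slack $G_i-\varepsilon$ for intruder $n+1$, where the *return* is

$$G_i=2R-d+\xi/\nu-\|\mathbf z_i-\mathbf x_e\|-\|\mathbf z_i\|.$$

By Lemma 1, the defender can secure slack $G_w-\varepsilon$ against every maneuver.

Define $G_\infty$ like $G_p$, with $\langle\mathbf z_p,\mathbf e\rangle$ in place of $\|\mathbf z_p\|$. Then $G_w\le G_p\le G_\infty$. Note that

$$\mathbf z_p=(R+h)\hat{\mathbf u}(\psi),\qquad \mathbf z_p-\mathbf x_e=\alpha\rho\big(\hat{\mathbf u}(\varphi)+\nu\hat{\mathbf u}(\psi)\big). \tag{7}$$

**Lemma 2.** Let $q=h+\varphi^2$. As $q\to0$, uniformly in $r\in[0,\infty]$,

$$F_r=\frac{1+\nu}{\nu}h+\frac{B_r}2\varphi^2+o(q),\qquad G_i=\frac{1-\nu}{\nu}h+\frac{A_i}2\varphi^2+o(q),$$

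where

$$B_r=L(1-\nu\omega)+\frac{\rho^2}{r+d},\qquad A_\infty=A_p+R\omega^2,$$

$$A_p=\gamma\rho(1-\omega)\Big(1+\frac{1-\omega}{1+\nu}\Big),\qquad A_w=\gamma\rho(1-\omega)\Big(1+\frac{1-\omega}{1+\nu+R/c_0}\Big).$$

Moreover, $q/C\le F_r\le Cq$ on $Q$. △

*Proof.* By (4), $\psi=(\omega+o(1))\varphi$ and

$$\xi=h+\tfrac12\beta\rho(1-\omega)\varphi^2+o(q).$$

Also,

$$\|r\mathbf e+\mathbf x_e\|=r+d+\xi+\frac{\rho\varphi^2}2+\frac{\rho^2\varphi^2}{2(r+d)}+o(q).$$

These give the expansion of $F_r$.

For $\mathbf z=\mathbf x_C+\gamma\rho\hat{\mathbf u}(\psi+\chi)$ with $\chi=O(|\varphi|)$, the law of cosines gives

$$\|\mathbf z-\mathbf x_e\|+\|\mathbf z\|=L+R+h-\frac{\gamma\rho}2\Big[\frac{(\varphi-\psi-\chi)^2}{1+\nu}+\frac{c_0}R\chi^2\Big]+o(q).$$

Rule $p$ has $\chi=0$. For rule $w$, the maximizing $\chi$ lies between $0$ and $\varphi-\psi$, because each of the two distances decreases with the angle from its own maximizer. The minimum of the bracket is $(\varphi-\psi)^2/(1+\nu+R/c_0)$. This gives $A_p$ and $A_w$, and $G_\infty-G_p=(R+h)(1-\cos\psi)$ gives $A_\infty$.

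The last assertion follows from (5), (6), the expansion and compactness. ∎

The next lemma says that, at $T=2R$, an engagement approached from the opposite side returns less slack than it costs.

**Lemma 3.** We have $A_\infty<B_\infty$, and there is $\mu\in(0,1)$ such that $G_\infty\le\mu F_\infty$ on $Q$. △

*Proof.* Let $\mathbf v=\mathbf z_p-\mathbf x_e=(v_1,v_2)$. By (4), $\cos\varphi\le\cos\psi$, so (7) gives $\|\mathbf v\|+v_1\le L(1+\cos\psi)$. Since $c\ge\beta\rho$,

$$|v_2|=(c/\nu^2+\gamma\rho)|\sin\psi|\ge(R+h)|\sin\psi|/\nu .$$

From $v_2^2=(\|\mathbf v\|-v_1)(\|\mathbf v\|+v_1)$ we obtain

$$\begin{aligned}F_\infty-G_\infty&=2(R+h)\cos\psi-2R+\|\mathbf v\|-v_1\\&\ge2h+(1-\cos\psi)(R+h)\Big(\frac{R+h}{\nu^2L}-2\Big).\end{aligned}$$

The last factor is positive by (2). Setting $h=0$ and letting $\varphi\to0$ gives $A_\infty<B_\infty$.

The lower bound is positive unless $h=0$ and $\sin\varphi=0$. At $\varphi=\pm\pi$ the difference is still positive, since $\psi=0$ and $v_1<0$. Thus $G_\infty/F_\infty<1$ away from the origin of $Q$. Its limit superior at the origin is $\max\{\kappa,A_\infty/B_\infty\}<1$. Compactness finishes the proof. ∎

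The relevant contraction rates are

$$\Lambda_p=\max\Big\{\kappa,\frac{A_p}{B_{\bar b}}\Big\},\quad \Lambda_w=\max\Big\{\kappa,\frac{A_w}{B_{\bar b}}\Big\},\quad \Lambda_\infty=\max\Big\{\kappa,\frac{A_\infty}{B_\infty}\Big\}. \tag{8}$$

They satisfy $0<\Lambda_w\le\Lambda_p\le\Lambda_\infty<1$.

## IV. Defender Strategy

The defender can pass slack to the next period in two ways. Meeting the intruder early retains the fraction $\kappa$ of it. Meeting the intruder slightly from the side retains about $A_i/B_{\bar b}$.

Fix $i\in\{p,w\}$. Fix $\lambda$ with either $\lambda=\kappa$ or $\kappa<\lambda<A_i/B_{\bar b}$. Let $\sigma>0$ be small, and suppose $\varepsilon\le\sigma$. In this section, $o(1)$ refers to $\sigma\to0$.

**Algorithm 1.** Start with $s_0=\sigma$ and $\mathbf y_0=\mathbf 0$. For $n=0,1,\dots$:

1. If $s_n<0$, skip intruder $n$. Continue to the origin, set $s_{n+1}=\sigma$ and $\mathbf y_{n+1}=\mathbf 0$, and pass to the next intruder.
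2. Otherwise, leave $\mathbf y_n$ at time $nT-s_n-\|\mathbf y_n\|$. Move at constant velocity to the engagement specified below, arriving at $t_e$.
3. Capture by Lemma 1, say at time $t$ and point $\mathbf z$. Set $s_{n+1}=\min\{\sigma,(n+1)T-t-\|\mathbf z\|\}$.
4. Wait until the slack equals $s_{n+1}$. Then move toward the origin at unit speed until intruder $n+1$ has appeared. Call the resulting position $\mathbf y_{n+1}$.

In step 4, $\|\mathbf y_{n+1}\|=\min\{\|\mathbf z\|,b-s_{n+1}\}$. Let $\delta_n$ be the angle from $-\mathbf y_n$ to the ray of intruder $n$, measured from a fixed direction if $\mathbf y_n=\mathbf 0$.

### A. Head-on Strategy

For $\varphi=0$ we have $\xi=h$, $\mathbf x_e=(d+h)\mathbf e$ and $G_p=G_w=(1-\nu)h/\nu$.

If $\mathbf y_n\ne\mathbf 0$, then $\|\mathbf y_n\|\ge\min\{r_T,b/2\}$. The law of cosines therefore gives a constant $c_1>0$, independent of $\sigma$, with

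$$\|\mathbf y_n-\mathbf x_e\|\le\|\mathbf y_n\|+d+h-c_1\delta_n^2 .$$

Consequently, the engagement with

$$\varphi=0,\qquad h=\frac{\nu}{1+\nu}\min\{\sigma,s_n+c_1\delta_n^2\}$$

is reachable. It is also reachable if $\mathbf y_n=\mathbf 0$, because then $s_n=\sigma$. It lies in $Q$ by (A1), and its return is $\kappa\min\{\sigma,s_n+c_1\delta_n^2\}$.

### B. Oblique Strategy

The defender replaces the head-on engagement exactly when

$$\lambda>\kappa,\qquad 0<s_n<\sigma,\qquad \kappa c_1\delta_n^2<\lambda s_n .$$

Fix $B'$ with $B_{\bar b}<B'<A_i/\lambda$, and take $h=0$ and $\varphi^2=2s_n/B'$. Choose the sign of $\varphi$ so that $-\mathbf y_n$ and $\mathbf x_e$ lie on opposite sides of the intruder's ray. The required slack is then at most $F_{\|\mathbf y_n\|}$.

By (5) and Lemma 1, the previous capture occurred by time $(n-1)T+R$. Since $s_n<\sigma$, it occurred at radius at least $R-2\sigma$. Hence $\|\mathbf y_n\|\ge\bar b-2\sigma$, and Lemma 2 gives

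$$F_{\|\mathbf y_n\|}\le(B_{\bar b}/B'+o(1))s_n\le s_n,\qquad G_i=(A_i/B'+o(1))s_n\ge\lambda s_n .$$

**Lemma 4.** Let the intruders follow rule $p$ if $i=p$, and arbitrary maneuvers if $i=w$. For small $\sigma$, Algorithm 1 captures every intruder with $s_n\ge0$. If $\varepsilon\le0$, then $s_n\ge0$ for all $n$. If $0<\varepsilon\le\sigma$ and $s_n\ge0$, then

$$s_{n+1}+\varepsilon\ge\min\big\{\kappa\sigma,\ \max\{\lambda s_n,\kappa c_1\delta_n^2\}\big\}. \tag{9}$$

△

*Proof.* The slack bounds follow from the returns just computed. It remains to check, by induction on $n$, that an intruder with $s_n\ge0$ does not detect the defender before the planned engagement.

Engagements take place at radius $d+o(1)$ and chases last at most $L$. So the defender's position satisfies $\|\mathbf x_D(t)\|\le R+o(1)$. Until the defender leaves $\mathbf y_n$, monotonicity of slack also gives $\|\mathbf x_D(t)\|\le nT-t$. Averaging these bounds and using $\rho<2\nu d$ gives

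$$\|\mathbf x_D(t)\|\le\nu(nT-t)+(1-\nu)R+o(1)<\nu(nT-t)+(1+\nu)d=a_n(t)-\rho .$$

During a head-on approach, $\|\mathbf x_D(t)\|-a_n(t)+\rho$ is convex, negative at the start and zero at the end. It is therefore negative before the end.

During an oblique approach, $\delta_n$ and $\varphi$ are $o(1)$, so the defender's velocity is $\mathbf e+o(1)$. The distance to the intruder's undisturbed position is convex in time. It equals $\rho$ at $t_e$ and is strictly decreasing there, so it exceeds $\rho$ earlier. ∎

## V. Performance Guarantees and Their Optimality

Define $K(\Lambda)=1/(4\ln(1/\Lambda))$ and

$$E_i(\varepsilon)=\frac{-\ln\big(1-J_i(2R-\varepsilon)\big)}{\ln^2(1/\varepsilon)} .$$

**Theorem 1 (Critical period).** Assume (A1)–(A3). If $T\ge2R$, the defender can capture every intruder, for every sequence of bearings and all evasive maneuvers. If $0<T<2R$, then $J_w(T)\le J_p(T)<1$. △

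**Theorem 2 (Onset of losses).** Assume (A1)–(A3), and let $i\in\{p,w\}$. Then

$$K(\Lambda_i)\le\liminf_{\varepsilon\downarrow0}E_i(\varepsilon)\le\limsup_{\varepsilon\downarrow0}E_i(\varepsilon)\le K(\Lambda_\infty).$$

If the TSR is narrow, then

$$1-J_i(2R-\varepsilon)=\exp\Big(-(1+o(1))\frac{\ln^2(1/\varepsilon)}{4\ln(1/\Lambda_i)}\Big)\qquad(\varepsilon\downarrow0).$$

△

Losses are forced by long runs of almost opposite arrivals. We first show that the defender cannot survive such a run by reordering or postponing captures.

### A. Order of Captures

**Lemma 5.** For every $T_0\in(0,2R]$ there are an integer $M$ and $\eta_0>0$ with the following property. Let $|T-T_0|\le\eta_0$. Suppose intruders $n-M,\dots,n+M$ follow rule $p$ and are all captured, and their consecutive bearings are opposite to within $\eta_0$. Then intruder $n$ is captured before intruder $n+1$ is engaged. △

*Proof.* Suppose there are counterexamples with $M\to\infty$ and $\eta_0\to0$. Renumber and rotate them so that $n=0$ and $\theta_0=0$. For each $j$, the engagement parameters, the capture point and the capture time minus $jT$ range over a fixed compact set.

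A diagonal subsequence yields a doubly infinite, exactly alternating sequence with period $T=T_0$. Its engagement and capture events are mutually reachable at unit speed. Its engagement times are $t_j=jT+d-\xi_j/\nu$, and intruder $0$ is captured at a time $t\ge t_1$. Put $S=\sup_j\xi_j<\infty$.

*Step 1: engagements occur in the order of arrival.* The engagement point of intruder $j$ has coordinate at least $d+\xi_j$ along its own ray. If $j$ and $k$ have opposite parity and $t_j\le t_k$, then $t_k-t_j\ge2d+\xi_j+\xi_k$. Equivalently,

$$(1-\nu)\xi_j\ge(1+\nu)\xi_k+\nu\big(2d+(j-k)T\big). \tag{10}$$

If some intruder $k+1$ is engaged before intruder $k$, this implies

$$(1-\nu)S\ge\nu(2d+T). \tag{11}$$

Suppose $\nu\ge1/2$. Given $k$, let $j$ be the largest index of opposite parity engaged before $k$. Adding (10) for the pairs $(j,k)$ and $(k,j+2)$ gives

$$(1-\nu)\xi_j\ge2\nu\xi_k-2\nu(T-2d).$$

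Hence $(1-\nu)S\le(3\nu-1)S\le2\nu(T-2d)$. With (11), this forces $T\ge6d$. But $T\le2d+2L<6d$ by (2).

Suppose $\nu<1/2$. The TSR is then narrow, so (5) and (2) give

$$\frac{1-\nu}{\nu}S\le2(1-\nu)R-2\kappa\rho=2d-2\nu d+\frac{4\nu\rho}{1+\nu}\le2d .$$

This also contradicts (11).

Thus the $t_j$ increase. Applying (10) with $k=j+1$ and taking suprema gives

$$0\le S\le\bar\xi:=T/2-d\le L .$$

*Step 2: captures are not postponed.* Intruder $0$ reaches its flight point by time $R$. It is therefore captured at a point $\zeta\hat{\mathbf u}(\psi)$ with

$$\zeta\ge R+\nu(t-R). \tag{12}$$

For every $j$, using $|\sin\psi|\le\omega$, $\rho\le r_T$ and (2),

$$(d+\rho+\xi_j)(1-\cos\psi)\le(R+\rho)\omega^2\le2c_0\omega^2\le2\beta\rho\le\nu d .$$

Projecting on $\hat{\mathbf u}(\psi)$ shows that, for odd $j$, the capture point is at distance at least $\zeta+d+\xi_j-\nu d$ from the engagement point of $j$. Choose an odd $j\ge1$ with $t_j\le t<t_{j+2}$. Reachability gives

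$$jT+(2-\nu)d+\zeta-\frac{1-\nu}{\nu}\bar\xi\ \le\ t\ \le\ (j+2)T-\zeta+\nu d. \tag{13}$$

The left inequality, (12) and $T=2d+2\bar\xi$ imply

$$(1-\nu)(\zeta-R)\ge\nu(4-\nu)d+(3\nu-1)\bar\xi. \tag{14}$$

If $\nu\ge1/2$, then (13) gives $\zeta-R\le\nu d+\frac32\bar\xi$. Substituting in (14) gives $3\nu d\le\frac12(1-\nu)\bar\xi\le\rho/2$, contrary to (2).

If $\nu<1/2$, then $\zeta-R<\rho_T\le2\nu R$. Since $1-3\nu\le(1-2\nu)(1-\nu)$, inequality (14) gives

$$\nu(2+\nu)d<2\nu\rho+(1-3\nu)\bar\xi\le\rho ,$$

again contrary to (2). ∎

### B. Transfer of Slack

Below, unprimed quantities belong to the engagement of intruder $n$, and primed quantities to that of intruder $n+1$.

**Lemma 6.** Let $\varepsilon>0$.

(a) Under rule $p$, put $\delta=\theta_{n+1}-\theta_n-\pi$. If both intruders are captured, and $n$ is captured before $n+1$ is engaged, then

$$F'_\infty\le G_\infty-\varepsilon+C|\delta|(|\delta|+|\varphi|).$$

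(b) Let the TSR be narrow, and let the intruders follow rule $i\in\{p,w\}$. For every defender strategy there is a direction, determined by $\theta_0,\dots,\theta_n$, with the following property. Let $\delta$ be the deviation of $\theta_{n+1}$ from it. If $|\delta|$ and $\varepsilon$ are small and both intruders are captured, then

$$F'_r\le G_i-\varepsilon+C|\delta|(|\delta|+|\varphi'|)$$

for some $r$ with $0\le r\le\bar b+C(|\delta|+q)$. △

*Proof.* Let $t_z\le nT+R$ be the time at which intruder $n$ reaches its flight point. For $t\ge t_z$, let $\mathbf y(t)$ follow that intruder until its capture and follow the defender afterwards. This path has speed at most one.

(a) The path joins $\mathbf z_p$ to $\mathbf x'_e$. Hence

$$t'_e-t_z\ge\langle\mathbf x'_e-\mathbf z_p,\mathbf e'\rangle=\langle\mathbf x'_e,\mathbf e'\rangle+(R+h)\cos(\psi-\delta).$$

Since $|\sin\psi|\le|\varphi|$, we have $\cos(\psi-\delta)\ge\cos\psi-|\delta|(|\delta|+|\varphi|)$. The definitions of $F'_\infty$ and $G_\infty$ give the claim.

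(b) Narrowness gives $b\le2R-r_T$. Thus intruder $n+1$ appears no earlier than $nT+r_T-\varepsilon$, which exceeds $nT+d\ge t_e$ for small $\varepsilon$. Put

$$t_*=\max\{t_z,(n+1)T-b\},\qquad \mathbf y=\mathbf y(t_*),\qquad r=\|\mathbf y\|.$$

The point $\mathbf y$ is determined before $\theta_{n+1}$ is revealed. We use the direction of $-\mathbf y$, or a fixed direction if $\mathbf y$ is zero or undefined.

We claim that intruder $n$ is captured by time $t'_e$. Otherwise it is captured at a time $t>t'_e$ and radius $\zeta$, and both $\mathbf y$ and the capture point lie on the ray through its flight point. With $o(1)$ referring to $\delta,\varepsilon\to0$,

$$\zeta\ge r_T+\nu(t-nT-R),\qquad t\ge t'_e+\zeta+d+\xi'-o(1).$$

Using (5) and $\xi'\le2\nu R$, we obtain

$$(1-\nu)(\zeta-r_T-2\nu R)\ge\nu(4\nu R-2L-2\gamma\rho)-o(1).$$

By (2), $4\nu R>2(1+\nu)L>2L+2\gamma\rho$. So the capture lies beyond the outer boundary, a contradiction.

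It follows that $t_*\le t'_e$ and $\|\mathbf y-\mathbf x'_e\|\le t'_e-t_*$. In particular, $r$ is bounded. The slack $s=(n+1)T-t_*-r$ is at most $G_i-\varepsilon$, by monotonicity along $\mathbf y(\cdot)$.

The component of $\mathbf x'_e$ perpendicular to $\mathbf e'$ has size at most $\rho|\varphi'|$, so

$$\|r\mathbf e'+\mathbf x'_e\|^2-\|\mathbf y-\mathbf x'_e\|^2\le C|\delta|(|\delta|+|\varphi'|).$$

Since $\|r\mathbf e'+\mathbf x'_e\|\ge d$, we get $F'_r\le s+C|\delta|(|\delta|+|\varphi'|)$, as required.

Finally, $F'_r\ge0$ gives $s\ge-C|\delta|$. Therefore

$$r=\min\{b,\ G_i-\varepsilon+\|\mathbf z_i\|\}-s\le\bar b+C(|\delta|+q),$$

because $G_i\le F_\infty\le Cq$ and $\|\mathbf z_i\|\le R+h$. ∎

In either part of Lemma 6, each deviation $\delta$ is uniform given the earlier bearings. The successive deviations are thus independent and uniform.

### C. Proofs of the Theorems

*Proof of Theorem 1.* For $T\ge2R$, apply Lemma 4 with $i=w$ and $\lambda=\kappa$.

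Now fix $T<2R$, and let the intruders follow rule $p$. Consider a block of intruders whose consecutive bearings are opposite to within a small $\eta$, and suppose all are captured. Away from the first and last $M$ intruders, Lemmas 3, 5 and 6(a) give

$$F'_\infty\le F_\infty-\varepsilon+C\eta\le F_\infty-\varepsilon/2 .$$

Since $F_\infty$ is bounded and nonnegative, this is impossible for a sufficiently long block. Such blocks have positive probability, and disjoint blocks are independent. The strong law of large numbers gives a positive loss fraction, uniformly over defender strategies. ∎

*Proof of Theorem 2.* Write $\ell=\ln(1/\varepsilon)$.

*Lower bound on $E_i$.* Run Algorithm 1. Since the intruders do not communicate, $\mathbf y_n$ depends only on earlier bearings. Hence the $\delta_n$ are independent and uniform. Let

$$v_j=\varepsilon(1+\lambda^{-1}+\dots+\lambda^{1-j}),$$

and let $m$ be the largest index with $v_m\le\kappa\sigma$. Then $m=\ell/\ln(1/\lambda)+O(1)$.

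Suppose $s_n<0$ with $n\ge m$. The inequality $s_{n-j+1}+\varepsilon<v_j$ holds for $j=1$. If it holds for some $j\le m$, then $s_{n-j+1}<\sigma$, so intruder $n-j$ was not skipped. Now (9) gives

$$s_{n-j}+\varepsilon<v_j/\lambda+\varepsilon=v_{j+1},\qquad \kappa c_1\delta_{n-j}^2<v_j .$$

By induction, a skip requires $|\delta_{n-j}|\le C\sqrt\varepsilon\,\lambda^{-j/2}$ for all $1\le j\le m$. By the ergodic theorem, the frequency of skips is almost surely at most

$$\prod_{j=1}^mC\sqrt\varepsilon\,\lambda^{-j/2}=\exp\big(-K(\lambda)\ell^2+O(\ell)\big).$$

This bound is uniform over the maneuvers allowed in Lemma 4. Take $\lambda=\kappa$ if $\Lambda_i=\kappa$, and let $\lambda\uparrow\Lambda_i$ otherwise. This gives $\liminf E_i\ge K(\Lambda_i)$.

*Upper bounds on $E_i$.* Fix any defender strategy. We treat two cases together.

- For a general TSR, use rule $p$, Lemma 6(a) and $(F,G,\Lambda)=(F_\infty,G_\infty,\Lambda_\infty)$.
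- For a narrow TSR, use rule $i$, Lemma 6(b) and $(F,G,\Lambda)=(F_{\bar b},G_i,\Lambda_i)$.

Fix $\Lambda<\lambda_1<\lambda<1$. We construct a block of deviations that forces a loss. Suppose, for contradiction, that every intruder in the block is captured. In the general case, keep all deviations below $\eta_0$ and add $M$ such steps at each end. Lemma 5 with $T_0=2R$ then justifies Lemma 6(a) on the remaining steps.

In both cases, Lemmas 3 and 6 imply

$$F'_\infty\le\mu F_\infty+C|\delta|. \tag{15}$$

If $F$ and $|\delta|$ are small, then $q$ and $q'$ are small by (15). Lemma 2 then gives $G\le(\Lambda+o(1))F$. In the narrow case it also gives $F'_r\ge(1-o(1))F'$, because $r\le\bar b+o(1)$.

The cross terms in Lemma 6 are absorbed by using $|\delta\varphi|\le\eta\varphi^2+\delta^2/\eta$ and $\varphi^2\le CF$ with a small fixed $\eta$, and likewise for $\varphi'$. Hence there are $f,\eta_1>0$, independent of small $\varepsilon$, such that

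$$F\le f,\quad|\delta|\le\eta_1\quad\Longrightarrow\quad F'\le\lambda_1F-\varepsilon+C\delta^2. \tag{16}$$

By (15), a fixed number of steps with sufficiently small deviations brings $F$ below $f$. Require the $j$th deviation after that to satisfy $\delta^2\le c_2\lambda^j$, where $c_2>0$ is small enough that $c_2\le\min\{\eta_0,\eta_1\}^2$ and $Cc_2\le f(1-\lambda_1/\lambda)$. Induction in (16) gives

$$F\le f\lambda^j-\varepsilon$$

after $j\ge1$ of these steps. This contradicts $F\ge0$ at the first $j=m$ with $f\lambda^m<\varepsilon$.

The block has length $m+O(1)$, where $m=\ell/\ln(1/\lambda)+O(1)$. Its probability is at least

$$\frac1C\prod_{j=1}^m\frac{\sqrt{c_2}\,\lambda^{j/2}}{\pi}=\exp\big(-K(\lambda)\ell^2+O(\ell)\big).$$

By the strong law for disjoint blocks, the loss fraction is at least this probability divided by the block length. Letting $\lambda\downarrow\Lambda$ proves the narrow case and the general bound for $J_p$. The general bound for $J_w$ follows from $J_w\le J_p$. ∎

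**Corollary 1.** Assume (A1), (A2) and a narrow TSR, and let $\varepsilon\downarrow0$.

(a) Suppose $A_p/B_{\bar b}<\kappa$, and let the intruders follow rule $p$. For strategies that capture only from the engagement surface, the ratio of the loss fraction to $1-J_p$ grows faster than every power of $1/\varepsilon$.

(b) Suppose $A_p/B_{\bar b}>\kappa$. Then $(1-J_w)/(1-J_p)$ grows faster than every power of $1/\varepsilon$. △

*Proof.* For (a), repeat the upper-bound argument with $h=0$. Lemma 2 then allows $\Lambda=A_p/B_{\bar b}<\Lambda_p$. For (b), $A_w<A_p$ gives $\Lambda_w<\Lambda_p$. In both cases, compare exponents using Theorem 2. ∎

**Remark 1.** All three strategies of [1] capture from the engagement surface. As $\rho\to0$ with the other parameters fixed,

$$A_p/B_{\bar b}\to1-(1+\nu)^{-2}.$$

So, for a narrow TSR and sufficiently small $\rho$, part (a) applies when $\nu<(\sqrt3-1)/2$ and part (b) applies when $\nu>(\sqrt3-1)/2$. △

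## VI. Numerical Results

The simulations of [1] use $r_T=4$, $\rho=1$, $\rho_T=5$ and $\nu=3/4$. For these values, the critical period is

$$2R=104/7\approx14.857 .$$

Here $\kappa=1/7$, $\omega=9/40$ and $B_{\bar b}\approx3.489$. Formula (8) gives:

| Intruders | $A_i$ | $\Lambda_i$ | $\lim_{\varepsilon\downarrow0}E_i(\varepsilon)$ |
|---|---|---|---|
| Rule $p$ | 1.917 | 0.549 | 0.417 |
| Worst case | 1.666 | 0.478 | 0.338 |

These are limiting constants and do not estimate the loss at a fixed period.

A capture fraction of one is reported in [1] for $T\ge13$. By Theorem 1, the exact value is below one at $T=13$ and $T=14$. This can also be checked directly for the strategies of [1]. Their captures lie on the capture circle within angle $\arcsin\omega$ of the arrival ray. Captures of opposite arrivals are therefore at least $2R\sqrt{1-\omega^2}\approx14.48$ apart, so a long enough nearly alternating run forces a loss.

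## VII. Conclusions

Under (A1)–(A3), the diameter of the capture circle is the exact critical period for perfect defense. Just below it, a well-played defender loses an intruder only after about $\ln(1/\varepsilon)$ increasingly well-aligned arrivals, which produces a squared-logarithm law. For a narrow TSR, its constant is determined by the better of an early head-on engagement and an oblique one.

For a wider TSR with $\nu\ge1/2$, we determined the order of the exponent but not its constant. There the defender may see the next bearing before choosing the current engagement. The critical period also remains open when (A2) or (A3) fails. In those regimes, a chase may alert the next intruder, or reordering captures may help.
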